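# The Price of Tightness in Discounted Hamilton-Jacobi Safety Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*— Reinforcement learning is applied to safety analysis by discounting the safety backup so that it contracts. Fisac et al. discount toward the current margin, which is tighter than the earlier discount toward a global bound. We determine what such tightening costs on products of finite, deterministic, decoupled subsystems. There the true and the globally discounted safety values are simply minima of subsystem values. With margins in $[0,1]$, ignoring the tightening estimates the locally discounted value to within $1/(2e)$. We prove that any smaller constant error is NP-hard to achieve when the horizon $H=1/(1-\gamma)$ is part of the input. Unconditionally, it takes monotone circuits of size $2^{\Theta(H)}$ on some instances of size polynomial in $H$. The circuit lower bound extends to every monotone, $\gamma$-contractive one-step backup that has bias $O(1-\gamma)$ and is exact when the future is no worse than the present. The threshold is then exactly half of what the backup gains over its decomposable envelope. Adding the running minimum to the state avoids this barrier. The resulting value is at least as tight, and can be approximated to error $\varepsilon$ with an overhead of $2^{O(1/\varepsilon)}$, an exponent that is optimal for monotone circuits.**

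## I. Introduction

Safety analysis asks whether a controller can keep a system away from failure for all time. Hamilton-Jacobi reachability answers this question by dynamic programming [1], at a cost exponential in the state dimension. One remedy is to split the system into parts [2, 3]. In the simplest case, several subsystems move independently and each must respect its own constraint. The joint safety value is then the minimum of the individual values.

A second remedy is to learn the value, which is usually done with a contractive backup. Akametalu et al. [4] obtained one by discounting toward a global upper bound on the safety margin. Fisac, Lugovoy, Rubies-Royo, Ghosh and Tomlin [5] discounted toward the current margin instead. They showed that this loses less information and argued that it is better suited to learning. Their equation is now widely used [6, 7].

We show that the two remedies conflict, and we measure the conflict exactly. A tight backup charges for every time step at which the joint margin is low. It charges only once, however many subsystems have a low margin at that step. Independent subsystems therefore profit from synchronizing their close calls, and finding the best synchronization is a covering problem. In the worst case, the *entire* improvement of a backup over its decomposable envelope is tied up in this problem. Up to an arbitrarily small error, the best efficient estimate solves the subsystems separately and subtracts a constant.

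The closest earlier limitation is due to Theiler and Kantaros [8]. They also study general contractive one-step backups, and prove that none can both be sound on all systems and certify a state with positive margin. Their result concerns what the fixed point says, whereas ours concerns the cost of computing or representing it. Hardness is known for value functions of factored Markov decision processes [9] and for independent agents with a coupled reward [10]. In those settings the control problem itself is hard. Here it is easy, and the discount creates the difficulty. Our proofs use the hardness of hypergraph vertex cover [11] and the bottleneck method for monotone real circuits [12, 13]. Approximation lower bounds for the narrower class of tropical circuits appear in [14].

Our results are worst-case statements about finite deterministic systems whose size grows polynomially with the horizon. They concern the discounted value that learning algorithms take as their target, not the undiscounted safety value.

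## II. Background

### A. System dynamics

A system has a finite state set $\mathcal X$, a finite control set $\mathcal U$, dynamics $x_{t+1}=f(x_t,u_t)$, and a margin $l:\mathcal X\to[0,1]$. Margins are rescaled to this range, so failure means $l(x)<\theta$ for some threshold $\theta$.

A *fleet* is a product of $N$ systems with separate states and controls, and with joint margin
$$l(x)=\min_i l_i(x_i).$$
Its *size* is $S=\sum_i|\mathcal X_i||\mathcal U_i|$. The safety value $V(x)$ is the maximum of $\inf_t l(x_t)$ over trajectories from $x$. Since the controls are chosen independently, $V(x)=\min_iV_i(x_i)$.

We write $[n]=\{1,\dots,n\}$ and $\gamma=1-1/H$, where $H\ge2$ is an integer.

### B. Discounted safety analysis

A *$\gamma$-backup* is a map $F:[0,1]^2\to[0,1]$ that is nondecreasing in both arguments, is $\gamma$-Lipschitz in the second, and satisfies $F(l,v)=l$ whenever $v\ge l$. The backups of [4] and [5] are, respectively,
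$$F_{\rm glob}(l,v)=\min\{l,\,1-\gamma+\gamma v\},\qquad F_{\rm loc}(l,v)=(1-\gamma)l+\gamma\min\{l,v\}.$$
By contraction, there is a unique value $V_F$ satisfying
$$V_F(x)=F\Big(l(x),\max_uV_F(f(x,u))\Big).\tag{1}$$
Likewise, there is a unique payoff $J_F$ on margin sequences $a\in[0,1]^{\mathbb N}$ satisfying
$$J_F(a_0,a_1,\dots)=F\big(a_0,J_F(a_1,a_2,\dots)\big).\tag{2}$$

The payoff is nondecreasing in $a$, and equals $c$ on the constant sequence $c$. Two sequences that agree before time $n$ have payoffs within $\gamma^n$ of each other. Iterating (1) shows that $V_F(x)$ is the maximum of $J_F$ over trajectories from $x$. We use the subscripts "glob" and "loc" for the two backups above.

### C. Models of computation

For fixed dynamics and a fixed initial state, the value is a nondecreasing function of the margin tables $l_1,\dots,l_N$. A *monotone circuit* is an acyclic circuit with real inputs and constants, whose gates compute arbitrary nondecreasing functions of at most two arguments [12, 15]. It *approximates* a value within $\eta$ if its error is at most $\eta$ for all margin tables.

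The circuit may depend arbitrarily on the dynamics. The model contains every fixed schedule of minima, maxima, nonnegative combinations and monotone backups. Examples are value iteration with linear interpolation, and tabular Safety Q-learning along a fixed exploration sequence with step sizes in $[0,1]$.

For unrestricted computation we use the following result. A *cover* of a hypergraph is a vertex set that meets every edge.

**Fact 1.** *(Dinur, Guruswami, Khot and Regev [11]) For every $\delta\in(0,1/2)$ there is $k$ such that the following is NP-hard. Given a hypergraph with edges of size at most $k$, distinguish whether some cover contains at most a $\delta$ fraction of the vertices, or every cover contains at least a $1-\delta$ fraction.*

The gap proved in [11] is $1/(k-1)+\varepsilon$ versus $1-\varepsilon$ for weighted vertices. As noted there, duplicating vertices removes the weights.

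## III. The Gain of a Safety Backup

For a $\gamma$-backup $F$, put $\varphi(v)=F(1,v)$. We define its *envelope*, *bias* and *gain* by
$$\hat F(l,v)=\min\{l,\varphi(v)\},\qquad \beta(F)=F(1,0),\qquad \Delta(F)=\sup_a\big(J_{\hat F}(a)-J_F(a)\big).$$
Since $\varphi(v)\ge F(v,v)=v$, the envelope is also a $\gamma$-backup.

For $v<l$, the Lipschitz condition gives $F(l,v)\ge l-\gamma(l-v)$. It also gives $\varphi(v)\le v+\beta(F)$. Together with monotonicity, these yield
$$\min\{l,v\}\le F_{\rm loc}(l,v)\le F(l,v)\le\hat F(l,v)\le\min\{l,v\}+\beta(F).\tag{3}$$
Thus the backup of [5] is the tightest $\gamma$-backup. Setting $l=1$ in (3) shows that $\hat F\ge F_{\rm glob}$. It also shows that every $F\le F_{\rm glob}$ has $\hat F=F_{\rm glob}$ and $\beta(F)=1/H$.

**Proposition 1.** *(Decomposition) The identity $V_F(x)=\min_iV_{F,i}(x_i)$ holds on all fleets if and only if $F=\hat F$. In particular, $F_{\rm glob}$ is the tightest $\gamma$-backup that decomposes.*

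*Proof:* Write $\varphi^t$ for the $t$-fold iterate of $\varphi$. Then
$$J_{\hat F}(a)=\inf_{t\ge0}\varphi^t(a_t),\tag{4}$$
because the right side satisfies (2) for $\hat F$. This expression commutes with pointwise minima of sequences. Maximizing over independent controls gives the decomposition.

Conversely, take two uncontrolled subsystems with margins $(l,1,1,\dots)$ and $(1,v,v,\dots)$. Their values are $l$ and $\varphi(v)$, and the value of their product is $F(l,v)$. □

We have $V_{\hat F}-\Delta(F)\le V_F\le V_{\hat F}$. Hence the *decoupled estimate*
$$\min_iV_{\hat F,i}(x_i)-\tfrac12\Delta(F)\tag{5}$$
has error at most $\Delta(F)/2$. Value iteration on each subsystem evaluates (5) to accuracy $\varepsilon$ with $O(HS\log(2/\varepsilon))$ monotone gates.

**Proposition 2.** *(Gain of local discounting) We have $\Delta(F_{\rm loc})=\gamma^H$, which increases to $1/e$ as $H\to\infty$. The gain is attained by $a^*_t=\max\{0,1-\gamma^{H-t}\}$, for which $J_{\rm glob}(a^*)=1-\gamma^H$ and $J_{\rm loc}(a^*)=1-2\gamma^H$.*

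*Proof:* Given $a$, let $q=1-J_{\rm glob}(a)$. By (4), $q=\sup_t\gamma^t(1-a_t)$. So $a$ dominates the sequence $a^q_t=1-\min\{1,q\gamma^{-t}\}$, which has the same global payoff.

On a nonincreasing sequence, $J_{\rm loc}$ is the discounted average. Therefore
$$J_{\rm glob}(a)-J_{\rm loc}(a)\le\frac1H\sum_{t\ge0}\min\{\gamma^t,q\}-q\le\frac1H\Big(Hq+\sum_{t\ge H}\gamma^t\Big)-q=\gamma^H.$$
Equality holds throughout for $a=a^q$ with $q=\gamma^H$, and this sequence is $a^*$. □

The next lemma is our main tool. It makes almost all of the gain depend on whether few or most time steps have a low margin.

Call two sequences $b^-\le b^+$ an *$n$-pair* if they agree outside $[n]$ and are constant after time $n$. For $D\subseteq[n]$, let $b^D$ equal $b^-$ on $D$ and $b^+$ elsewhere.

**Lemma 1.** *(Few dips and many dips) Let $F$ be a $\gamma$-backup with bias $\beta$. For every sequence $a$ and every $n\ge1$, there is an $n$-pair such that, for all $D\subseteq[n]$,*
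$$J_{\hat F}(a)-\gamma^n-\beta(|D|+1)\ \le\ J_F(b^D)\ \le\ J_F(a)+\beta(n-|D|).\tag{6}$$

*Proof:* Let $v_t=J_F(a_t,a_{t+1},\dots)$. Let $T$ be the first $t<n$ with $v_{t+1}\ge a_t$, or $T=n$ if there is none. Set $b^-_t=a_t$ for $t<T$ and $b^-_t=v_T$ for $t\ge T$. Obtain $b^+$ from $b^-$ by raising the entries at times $1\le t<T$ to $1$.

For the lower bound, we first show that
$$J_{\hat F}(b^D)\ge J_{\hat F}(b^-)\ge J_{\hat F}(a)-\gamma^n.$$
The first inequality is monotonicity. If $T=n$, the second holds because $a$ and $b^-$ agree before time $n$. If $T<n$, then $v_T=a_T$. In that case (4) and $\varphi(v)\ge v$ give $J_{\hat F}(b^-)=\min_{t\le T}\varphi^t(a_t)\ge J_{\hat F}(a)$.

Now evaluate $b^D$ backward from time $T$ under both $F$ and $\hat F$. The two evaluations start equal. By (3) and the Lipschitz condition, each step increases their difference by at most $\beta$. A step with margin $1$ does not increase it, since $F(1,\cdot)=\hat F(1,\cdot)$. All other steps lie in $D\cup\{0\}$, which proves the lower bound.

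For the upper bound, let $w_t=J_F(b^D_t,b^D_{t+1},\dots)$. Then $w_T=v_T$, and $w_t\ge v_t$ for $t\le T$. Fix $t<T$. If $b^D_t=a_t$, then $w_t-v_t\le w_{t+1}-v_{t+1}$. Otherwise $t\in[n]\setminus D$. Since $v_{t+1}<a_t$, (3) gives $v_t\ge v_{t+1}$, and it also gives $w_t\le w_{t+1}+\beta$. So the difference grows by at most $\beta$ at such a step. Summing gives $w_0-v_0\le\beta(n-|D|)$. □

## IV. Results

We first build fleets whose values encode covers. We then show that (5) cannot be improved efficiently, and finally give a formulation that avoids the obstruction.

### A. Construction: vehicles choosing lanes

Fix an $n$-pair, nonempty sets $E_1,\dots,E_N\subseteq[n]$, and bits $z\in\{0,1\}^N$. Subsystem $i$ is a vehicle whose state records its lane and a clock that stops at $n+1$. Its only decision, at time $0$, is to enter a lane $j\in E_i$ or a bypass.

- Lane $j$ has margins $b^{\{j\}}$, so it narrows only at time $j$.
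- The bypass has margins $b^+$ if $z_i=1$, and $b^-$ if $z_i=0$.

This *lane fleet* has size $O(Nn^3)$. Its dynamics depend only on $n$ and the sets $E_i$. Each margin entry is a constant or a nondecreasing function of one bit $z_i$.

Let $\tau(z)$ be the smallest size of a set meeting every $E_i$ with $z_i=0$. Every joint trajectory has margins $b^D$ for some such set $D$. Indeed, $D$ is the set of lanes in use, or $[n]$ if a bypass with $z_i=0$ is used. Conversely, given a smallest such set, let the vehicles with $z_i=0$ choose lanes in it and let the others take the bypass. Hence
$$\text{every trajectory has }|D|\ge\tau(z),\text{ and some trajectory has }|D|=\tau(z).\tag{7}$$

Now fix $\varepsilon\in(0,1)$ and $C\ge1$, and put
$$K=\lceil\ln(4/\varepsilon)\rceil,\qquad n=KH,\qquad\delta=\frac{\varepsilon}{4CK}.\tag{8}$$
Suppose $\beta(F)\le C/H$ and $H\ge4C/\varepsilon$. Then each of $\gamma^n$, $\beta(F)$ and $\beta(F)\delta n$ is at most $\varepsilon/4$.

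Choose $a$ with $J_{\hat F}(a)-J_F(a)\ge\Delta(F)-\varepsilon/4$, and use the pair from Lemma 1. By (6) and (7), the value at the initial state satisfies
$$\begin{aligned}\tau(z)\le\delta n&\implies V_F\ge J_{\hat F}(a)-3\varepsilon/4,\\ \tau(z)\ge(1-\delta)n&\implies V_F\le J_F(a)+\varepsilon/4.\end{aligned}\tag{9}$$
The first bound exceeds the second by at least $\Delta(F)-5\varepsilon/4$. Consequently, any estimate with error at most $\Delta(F)/2-\varepsilon$ separates the two cases by at least $3\varepsilon/4$.

### B. Lower bounds: the decoupled estimate is optimal

*1) Monotone computation:* We use an unconditional analogue of Fact 1, proved in the Appendix.

**Lemma 2.** *(Covers are hard for monotone circuits) Fix $\delta\in(0,1/2)$. For all large $n$, there is a list of $n^{O(1)}$ nonempty sets $E_i\subseteq[n]$ with the following property. Suppose a monotone circuit in $z$ is strictly larger at every input with $\tau(z)\le\delta n$ than at every input with $\tau(z)\ge(1-\delta)n$. Then it has $2^{\Omega(n)}$ gates. The implied constants depend only on $\delta$.*

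**Theorem 1.** *(Exponential cost of tightness) Fix $\varepsilon\in(0,1)$ and $C\ge1$. There is $c>0$ such that, for all large $H$, there are fleet dynamics of size polynomial in $H$ and an initial state with the following property. For every $\gamma$-backup $F$ with $\beta(F)\le C/H$, any monotone circuit approximating $V_F$ within $\Delta(F)/2-\varepsilon$ has at least $2^{cH}$ gates.*

*Proof:* Take the parameters (8) and the lane fleet built on the sets of Lemma 2. Given $F$ and a circuit, substitute the margin tables of Section IV-A. This adds polynomially many gates and yields a monotone circuit in $z$. By (9), it separates the two cases of Lemma 2. Since $n\ge H$, the bound follows. □

For the equation of [5], the exponent has the right order.

**Proposition 3.** *(Matching upper bound) For fixed $\varepsilon\in(0,1)$ and any fleet dynamics of size $S$, a monotone circuit with $2^{O(H)}S$ gates approximates $V_{\rm loc}$ within $\varepsilon$.*

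*Proof:* Call a profile $(g_0,\dots,g_{n-1})$ *attainable* if some trajectory has margin at least $g_t$ at each time $t<n$. A profile is attainable in the fleet exactly when it is attainable in every subsystem. Backward recursion with threshold, AND and OR gates computes its indicator with $O(nS)$ gates.

Take $n=\lceil H\ln(2/\varepsilon)\rceil$ and consider the at most $(2/\varepsilon+1)^n$ profiles whose entries are multiples of $\varepsilon/2$. Extend each by zeros, and output the largest $J_{\rm loc}(g)$ among those that are attainable. This is at most $V_{\rm loc}$. Rounding an optimal margin sequence down loses at most $\varepsilon/2$, because $J_{\rm loc}$ is $1$-Lipschitz in the supremum norm. Truncating it loses at most $\gamma^n\le\varepsilon/2$. □

*2) General computation:* The same threshold applies without monotonicity, under standard complexity assumptions.

**Theorem 2.** *(Inapproximability) Fix $\varepsilon\in(0,1/(2e))$.*

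*(a) Given a fleet with rational margins, a state, and $H$ in unary, it is NP-hard to distinguish*
$$V_{\rm loc}\ge1-\frac1e-\varepsilon\qquad\text{from}\qquad V_{\rm loc}\le1-\frac2e+\varepsilon.$$

*(b) Fix $C\ge1$, and for each $H$ let $F_H$ be a $\gamma$-backup with bias at most $C/H$. There are fleets, one for each $H$ and of size polynomial in $H$, with the following property. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-size family of Boolean circuits maps every joint state to an estimate of $V_{F_H}$ with error at most $\Delta(F_H)/2-\varepsilon$.*

*Proof:* Use the parameters (8), with $C=1$ for part (a). Take an instance of Fact 1 and let $H$ be its number of vertices, which we may assume is large. Form $K$ disjoint copies. This gives a hypergraph on $[n]$ with the same relative cover size.

For (a), let the $E_i$ be its edges, set $z=0$, and take $a=a^*$ from Proposition 2. The construction in Lemma 1 gives $T=H$ and $b^-=a^*$, so the fleet can be written down in polynomial time. The two bounds in (9) become $1-\gamma^H-3\varepsilon/4$ and $1-2\gamma^H+\varepsilon/4$. Since $\gamma^H\to1/e$, the claim follows.

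For (b), let the $E_i$ be all nonempty subsets of $[n]$ of size at most $k$. Store $z_i$ as a constant state coordinate of vehicle $i$. This fleet has polynomial size and does not depend on the hypergraph. Encode the hypergraph in the initial state by setting $z_i=0$ exactly on its edges. By (9), comparing the estimate with a hardwired threshold decides the problem in Fact 1. □

Taking $\theta=1-3/(2e)$ in part (a) shows that membership in the discounted safe set $\{V_{\rm loc}\ge\theta\}$ is NP-hard. This holds even when the value is promised to differ from $\theta$ by at least $1/(2e)-\varepsilon$.

Part (a) also gives the threshold for policy optimization. In its fleets, the first joint action determines the trajectory, whose payoff is computable in polynomial time. So it is NP-hard to find an action that loses at most a fixed constant below $1/e$. On the other hand, if each subsystem of any fleet acts optimally for $F_{\rm glob}$, the resulting local payoff is at least $V_{\rm glob}-1/e\ge V_{\rm loc}-1/e$.

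### C. Beyond one-step backups: the running minimum

The lower bounds assume that the backup sees only the current margin and the successor's value. A classical way to give it more information is to store the running extremum in the state [16, 17]. Consider
$$W(x,m)=(1-\gamma)m'+\gamma\max_uW\big(f(x,u),m'\big),\qquad m'=\min\{m,l(x)\}.\tag{10}$$
This is an ordinary discounted Bellman equation, so it defines a $\gamma$-contraction. The value $V_{\rm run}(x)=W(x,1)$ maximizes
$$J_{\rm run}(a)=(1-\gamma)\sum_{t\ge0}\gamma^t\min_{s\le t}a_s.$$
This payoff is the expected worst margin up to a geometric time. Random termination is the motivation given in [5], and geometric horizons are used for policy evaluation in [18]. Our contribution here is its complexity on fleets.

**Theorem 3.** *(Tightness with an approximation scheme) On every system, $V\le V_{\rm run}\le V_{\rm loc}$. For $\varepsilon\in(0,1)$ and any fleet dynamics of size $S$, an explicit monotone circuit with $2^{O(1/\varepsilon)}HS$ gates approximates $V_{\rm run}$ within $\varepsilon$. The order of this exponent is optimal for monotone circuits: for large $H$, error $\varepsilon=1/(20H)$ requires $2^{\Omega(1/\varepsilon)}$ gates on some fleet dynamics of size polynomial in $H$.*

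*Proof:* Clearly $J_{\rm run}(a)\ge\inf_ta_t$. Concavity of $\min\{a_0,\cdot\}$ gives
$$J_{\rm run}(a)\le F_{\rm loc}\big(a_0,J_{\rm run}(a_1,a_2,\dots)\big).$$
Iterating yields $J_{\rm run}\le J_{\rm loc}$, which proves the first claim.

For the upper bound, write $m_t=\min_{s\le t}a_s$ and $t(s)=\min\{t\ge0:1-\gamma^{t+1}\ge s\}$. Then $J_{\rm run}(a)=\int_0^1m_{t(s)}\,ds$, and the integrand is nonincreasing with values in $[0,1]$. Put $q=\lceil2/\varepsilon\rceil$. For $1\le j<q$, round $m_{t(j/q)}$ down to a multiple $g_j$ of $1/q$. Then
$$0\le J_{\rm run}(a)-\frac1q\sum_{j=1}^{q-1}g_j\le\frac2q\le\varepsilon.$$

There are at most $4^q$ nonincreasing lists $(g_j)$ of such multiples. For each list, test whether some trajectory has margin at least $g_j$ up to time $t(j/q)$, for all $j$. Since $t(j/q)\le H\ln q$, the test from Proposition 3 uses $O(HS\log q)$ gates. Any trajectory that passes has payoff at least $q^{-1}\sum_jg_j$. So the largest such sum over the lists that pass is within $\varepsilon$ of $V_{\rm run}$.

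For the lower bound, apply Lemma 2 with $n=H$ and $\delta=1/10$. For $t\in[n]$, set $b^+_t=1-(t-1)/n$ and $b^-_t=1-t/n$. Let both sequences equal $1$ at time $0$ and $0$ after time $n$. Every $b^D$ is nonincreasing, so
$$J_{\rm run}(b^D)=J_{\rm run}(b^+)-n^{-2}\sum_{t\in D}\gamma^t.$$
Here $1/4\le\gamma^t\le1$. By (7), the lane fleet's value falls short of $J_{\rm run}(b^+)$ by at most $1/(10n)$ in the first case of Lemma 2, and by at least $9/(40n)$ in the second. The gap is $1/(8n)$, so an estimate with error $1/(20n)$ separates the cases. We conclude as in Theorem 1. □

## V. Conclusion

### A. Summary

Local discounting is the tightest $\gamma$-backup, and global discounting is the tightest one that decomposes. For backups with bias $O(1-\gamma)$, the decoupled estimate attains half the gain as its error on finite fleets. Improving this by any constant takes exponentially large monotone circuits. For the equation of [5], the threshold is $1/(2e)$ of the margin range, and crossing it is also NP-hard.

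### B. Implications for Hamilton-Jacobi safety analysis

The order of decomposition and discounting matters. Discounting the joint margin locally couples subsystems that were independent. When a decomposition is known, it can be applied first. When a tight joint discounted value is wanted, (10) provides one that is efficiently computable to every fixed accuracy.

### C. Implications for reinforcement learning

A simple safety value need not give a simple learning target. Theorem 2(b) applies to any polynomial-size network that can be evaluated in polynomial time with polynomial precision, however it is trained. By contraction, the supremum error of a function is at most $H$ times its supremum Bellman residual. So, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, such networks cannot achieve residual $(\Delta(F_H)/2-\varepsilon)/H$ on all of those fleets.

### D. Limitations and future work

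Our fleets have nonconvex constraints and polynomially many vehicles, with a degree that depends on $\varepsilon$ and $C$. They grow with $H$. On a fixed fleet, $V_{\rm loc}$ converges as $\gamma\to1$ to the decomposable value $V$, so the difficulty lies at intermediate discounts. An inaccurate critic may also still induce a safe policy. We leave open whether the scheme of Theorem 3 extends to stochastic or adversarial disturbances.

## Appendix

We prove Lemma 2. The counting argument is the bottleneck method of Haken and Cook [12] and Jukna [13], which we include for completeness. We apply it to a random hypergraph that is both dense and expanding. Set
$$k=\Big\lceil\frac{8\ln n}{\delta}\Big\rceil,\qquad N=\lceil2n^3\delta^{-k}\rceil,\qquad r+1=\Big\lfloor\frac{\delta^2n}{36k}\Big\rfloor,\qquad p=n^{-2}.$$
Then $N=n^{O(1)}$. For large $n$ we have $r\ge1$ and $2rp\le1/n$.

*1) The hypergraph:* Form each $E_i$ from $k$ independent uniform draws from $[n]$. With probability tending to $1$, both of the following hold:

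- (i) Any $r+1$ members of the list cover at least $k(r+1)/2$ points.
- (ii) Any set of at least $\delta n$ points contains at least $n^3$ members of the list.

For (i), fix $r+1$ indices and consider their $d=k(r+1)$ draws. Each draw repeats an earlier one with conditional probability at most $d/n\le\delta^2/36$. So the probability of at least $d/2$ repeats is at most $2^d(\delta/6)^d$. A union bound gives failure probability at most
$$\big(N(\delta/3)^k\big)^{r+1}\le\big(3n^33^{-k}\big)^{r+1}\to0.$$

For (ii), the number of members inside a fixed such set is binomial with mean at least $2n^3$. The Chernoff and union bounds give failure probability at most $2^ne^{-n^3/4}$. Fix a list with both properties.

*2) Two distributions:* Define $\mu_1$ by placing each point of $[n]$ in a set $A$ independently with probability $\delta/2$, and setting $z_i=1$ exactly when $E_i\cap A=\emptyset$. Then $\tau(z)\le|A|$. By Markov's inequality, the set $Z_1=\{\tau\le\delta n\}$ has $\mu_1(Z_1)\ge1/2$. By (i), any $r+1$ given bits all equal $1$ with probability at most
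$$(1-\delta/2)^{k(r+1)/2}\le p^{r+1}.$$

Under $\mu_0$, each bit equals $0$ independently with probability $p$. By (ii), with probability at least $1-2^ne^{-n}$, every set of at least $\delta n$ points contains some $E_i$ with $z_i=0$. The complement of a cover contains no such $E_i$. Hence the set $Z_0=\{\tau\ge(1-\delta)n\}$ has $\mu_0(Z_0)\ge1/2$.

*3) Counting bottlenecks:* Let $g$ be a node of the circuit.

- A *fence* at $g$ for $z\in Z_1$ is a set $I$ of coordinates on which $z$ is $1$, such that every $y\in Z_0$ with $g(y)<g(z)$ has a $0$ in $I$.
- A *fence* at $g$ for $y\in Z_0$ is a set $I$ of coordinates on which $y$ is $0$, such that every $z\in Z_1$ with $g(z)>g(y)$ has a $1$ in $I$.

At inputs and constants, every point has a fence of size at most $1$. Deleting points from $Z_0$ and $Z_1$ preserves the fences of the remaining points.

Process the gates in topological order. At each gate $g$, delete all points that have no fence of size at most $r$ there. Just before this deletion, every point has a fence of size at most $2r$ at $g$, namely the union of its fences at the predecessors. This holds because $g(y)<g(z)$ forces the same strict inequality at some predecessor.

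To bound the mass deleted from $Z_1$, build a tree of coordinate sets with root $\emptyset$. At a set $I$ with $|I|\le r$, choose $y_I$ minimizing $g$ among the current points of $Z_0$ that equal $1$ on $I$. If there is no such point, $I$ has no children. Otherwise its children are the sets $I\cup\{i\}$, where $i$ ranges over a fixed fence of $y_I$ of size at most $2r$. That fence is disjoint from $I$.

Suppose that $z$ is to be deleted and equals $1$ on $I$, where $|I|\le r$. Since $I$ is not a fence for $z$, the point $y_I$ exists and $g(y_I)<g(z)$. So $z$ has a $1$ in the fence of $y_I$, and therefore equals $1$ on a child of $I$. Descending the tree, $z$ equals $1$ on one of at most $(2r)^{r+1}$ sets of size $r+1$.

Each gate thus deletes $\mu_1$-mass at most $(2rp)^{r+1}\le n^{-(r+1)}$ from $Z_1$. Exchanging zeros with ones and reversing the inequalities gives the same bound on the $\mu_0$-mass deleted from $Z_0$.

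If the circuit has at most $n^{r+1}/4$ gates, both sets end with mass at least $1/4$. Take a surviving $z\in Z_1$ and its fence $I$ at the output, with $|I|\le r$. The circuit separates the two sets, so every surviving $y\in Z_0$ has a $0$ in $I$. These points have total $\mu_0$-mass at most $rp<1/4$, a contradiction. The circuit therefore has more than
$$\tfrac14n^{r+1}=\exp\big((\delta^3/288-o(1))\,n\big)$$
gates. □

## References

[1] I. M. Mitchell, A. M. Bayen, and C. J. Tomlin. "A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games". *IEEE Transactions on Automatic Control* 50.7 (2005).

[2] M. Chen and C. J. Tomlin. "Exact and Efficient Hamilton-Jacobi Reachability for Decoupled Systems". arXiv:1503.05933 (2015).

[3] M. Chen, S. Herbert, and C. J. Tomlin. "Exact and Efficient Hamilton-Jacobi-based Guaranteed Safety Analysis via System Decomposition". arXiv:1609.05248 (2016).

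[4] A. K. Akametalu, S. Ghosh, J. F. Fisac, V. Rubies-Royo, and C. J. Tomlin. "A Minimum Discounted Reward Hamilton-Jacobi Formulation for Computing Reachable Sets". *IEEE Transactions on Automatic Control* 69.2 (2024). Preprint arXiv:1809.00706 (2018).

[5] J. F. Fisac, N. F. Lugovoy, V. Rubies-Royo, S. Ghosh, and C. J. Tomlin. "Bridging Hamilton-Jacobi Safety Analysis and Reinforcement Learning". *International Conference on Robotics and Automation (ICRA)* (2019).

[6] D. Yu, H. Ma, S. E. Li, and J. Chen. "Reachability Constrained Reinforcement Learning". *International Conference on Machine Learning (ICML)* (2022).

[7] K. Nakamura, L. Peters, and A. Bajcsy. "Generalizing Safety Beyond Collision-Avoidance via Latent-Space Reachability Analysis". *Robotics: Science and Systems* (2025).

[8] S. Theiler and Y. Kantaros. "Pick Two: Soundness, Depth, and Contraction in Learned Hamilton-Jacobi Safety Values". arXiv:2612.35355 (2026).

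[9] E. Allender, S. Arora, M. Kearns, C. Moore, and A. Russell. "A Note on the Representational Incompatibility of Function Approximation and Factored Dynamics". *Advances in Neural Information Processing Systems* (2002).

[10] R. Becker, S. Zilberstein, V. Lesser, and C. V. Goldman. "Solving Transition Independent Decentralized Markov Decision Processes". *Journal of Artificial Intelligence Research* 22 (2004).

[11] I. Dinur, V. Guruswami, S. Khot, and O. Regev. "A New Multilayered PCP and the Hardness of Hypergraph Vertex Cover". *SIAM Journal on Computing* 34.5 (2005).

[12] A. Haken and S. A. Cook. "An Exponential Lower Bound for the Size of Monotone Real Circuits". *Journal of Computer and System Sciences* 58.2 (1999).

[13] S. Jukna. "Combinatorics of Monotone Computations". *Combinatorica* 19.1 (1999).

[14] S. Jukna and H. Seiwert. "Approximation Limitations of Pure Dynamic Programming". *SIAM Journal on Computing* 49.1 (2020).

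[15] P. Pudlák. "Lower bounds for resolution and cutting plane proofs and monotone computations". *Journal of Symbolic Logic* 62.3 (1997).

[16] E. N. Barron and H. Ishii. "The Bellman equation for minimizing the maximum cost". *Nonlinear Analysis* 13.9 (1989).

[17] G. Veviurko, W. Böhmer, and M. de Weerdt. "To the Max: Reinventing Reward in Reinforcement Learning". *International Conference on Machine Learning (ICML)* (2024).

[18] R. Chen, S. Li, Y. Sun, and C. Liu. "λ-Reachability: Geometric-Horizon Safety Bellman Equations for Humanoid Safety". arXiv:2606.16022 (2026).
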